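# Minimax Rates for the Standardized Polar Depth under Rough Extremal Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clémençon, Fernándes, Mozharovskyi and Sabourin estimate the marginally standardized polar depth from about $k$ extremes among $n$ observations. When the angular density is at most $L$, their error bound is of order $L/\sqrt k$, up to logarithms and bias. We determine how far it can be improved. We work in fixed dimension $d$, with unknown continuous margins, no angular mass near the boundary of the orthant, a relative bias of at most $k^{-1/2}$, and test points of standardized norm between $n/k$ and $2n/k$. Suppose that the angular measure gives mass at most $(Lt)^\gamma$ to the $t$-neighbourhood of each hyperplane through the origin, where $0<\gamma\le1$. The rank-based estimator then has worst-case error of exact order $(L/\sqrt k)^\gamma\wedge1$. For $d\ge3$ no estimator does better, even when the marginal tails are exactly Pareto. For $d=2$ the minimax rate is smaller and has an elbow at $\gamma=2/3$. It is $(L\log L/k)^{1/2}\wedge 1$ above the elbow and $(L\log k/k)^{2\gamma/(2+\gamma)}\wedge1$ at or below it, and it is attained without knowing $\gamma$ or $L$. For $d=2$ and exactly Pareto marginal tails, we obtain an extrapolation bound that involves neither $\gamma$ nor $L$.

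## 1 Introduction

A statistical depth, in the tradition started by Tukey [18], orders the points of $\mathbb R^d$ from the most central to the most outlying. Empirical depths are uninformative where data are scarce, which has led to estimators based on extreme value theory (EVT) [10, 13]. The *polar depth* of Clémençon, Fernándes, Mozharovskyi and Sabourin [4] is designed for this purpose. In the tail it factorizes into a radial term and an angular halfspace depth [16], and it can be combined with a standardization of the margins.

This standardization must itself be estimated, typically with a relative error of order $k^{-1/2}$. Theorem 5.1 of [4] multiplies that error by the supremum of the angular density. The guarantee thus weakens when the extremes concentrate near a ray or a hyperplane, that is, when extremal dependence is strong. It does not apply to unbounded densities. With known margins there is no such effect, so one may ask whether the loss is due to the estimator or to the problem.

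The answer depends on the dimension. We measure concentration by requiring angular mass at most $(Lt)^\gamma$ within distance $t$ of each hyperplane through the origin. A bounded density corresponds to $\gamma=1$. Put

$$
\bar\rho=1\wedge\Big(\frac L{\sqrt k}\Big)^{\gamma},\qquad
\rho=\begin{cases}1\wedge (L\log L/k)^{1/2}, & 2/3<\gamma\le1,\\[2pt] 1\wedge (L\log k/k)^{2\gamma/(2+\gamma)}, & 0<\gamma\le 2/3.\end{cases}\tag{1.1}
$$

The table lists the worst-case normalized errors that we prove. They hold under Assumptions 2.1–2.3 below, for test points of standardized norm in $[n/k,2n/k]$.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| Known margins | $\lesssim k^{-1/2}$ | $\lesssim k^{-1/2}$ |
| Unknown Pareto tails, minimax | $\lesssim k^{-1/2}$ | $\asymp\bar\rho$ |
| Unknown continuous margins, minimax | $\asymp\rho$ | $\asymp\bar\rho$ |
| Unknown continuous margins, rank-based estimator | $\asymp\bar\rho$ | $\asymp\bar\rho$ |

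For example, with $L$ fixed and $\gamma=3/4$, ranks give $k^{-3/8}$ in every dimension, while $k^{-1/2}$ is attainable exactly when $d=2$.

Section 2 sets up the framework and discusses related work. Section 3 treats the bivariate case and describes two estimators. Section 4 treats ranks and higher dimensions, and Section 5 concludes. All proofs are in the Appendix.

## 2 Background and Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere, $\theta(y)=y/\|y\|$ and $H_u=\{y:\langle u,y\rangle\ge0\}$. The length of an interval $I$ is $|I|$, and $\mathbf 1$ is a vector of ones.

### 2.1 Polar Depth and Marginal Standardization

The polar depth relative to a measure $\pi$ on $\mathbb R^d$, and the angular depth relative to a measure $\Phi$ on $\mathbb S$, are

$$
\mathrm{pD}(y;\pi)=\inf_{u\in\mathbb S:\,y\in H_u}\pi\{z\in H_u:\|z\|\ge\|y\|\},\qquad
\mathrm{aD}(\theta;\Phi)=\inf_{u\in\mathbb S:\,\theta\in H_u}\Phi(H_u\cap\mathbb S).
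$$

Let $X\sim P$ have continuous margins $F_j$. Put $v_j=1/(1-F_j)$, $v(x)=(v_j(x_j))_{j\le d}$ and $V=v(X)$. The standardized polar depth of [4] is
$$\mathrm{pD}_s(x;P)=\mathrm{pD}(v(x);v_\#P).$$

As in [4], $V$ is regularly varying, with exponent measure $\mu$ and angular measure $\Phi$. Thus $\mu\{\|y\|\ge r,\ \theta(y)\in B\}=\Phi(B)/r$ and $\mu\{y_j\ge r\}=1/r$, and $1\le\Phi(\mathbb S)\le d$.

We observe an i.i.d. sample $X_1,\dots,X_n$ from $P$, with empirical margins $\hat F_j$. Let $\hat v_j=(1-\frac n{n+1}\hat F_j)^{-1}$. With this marginal transformation, the estimator of [4] is

$$
\hat D_{\rm rank}(x)=\frac{\mathrm{aD}(\theta(\hat v(x));\hat\Phi)}{\|\hat v(x)\|},\qquad
\hat\Phi(B)=\frac1k\#\{i:\|\hat v(X_i)\|\ge n/k,\ \theta(\hat v(X_i))\in B\}.
$$

### 2.2 The Minimax Framework

Fix $d\ge2$, $\gamma\in(0,1]$, $0<\tau\le1/(20\sqrt d)$ and $\delta\in(0,1/4)$. Constants $c,C$, including those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on these four quantities. **Throughout, $k$, $n/k$ and $L$ are larger than such a constant.** The parameter $L$ may grow with $k$.

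The class $\mathcal P_d(\gamma,L)$ consists of the distributions above that satisfy the next three assumptions.

**Assumption 2.1 (Support).** $\Phi$ is concentrated on $\{\theta\in\mathbb S:\min_j\theta_j>\tau\}$.

**Assumption 2.2 (Roughness).** $\Phi\{\theta:|\langle u,\theta\rangle|\le t\}\le(Lt)^\gamma$ for all $u\in\mathbb S$ and $t>0$.

**Assumption 2.3 (Negligible bias).** $|\mathbb P(V\in A)-\mu(A)|\le k^{-1/2}\mu(A)$ for all Borel sets $A\subset\{\|y\|\ge n/(2k)\}$.

Assumption 2.1 is Assumption 5.2 of [4]. Assumption 2.3 isolates the stochastic error, and the examples behind our lower bounds have no bias at all. It implies

$$
\big|\,\|v(x)\|\,\mathrm{pD}_s(x;P)-\mathrm{aD}(\theta(v(x));\Phi)\big|\le d\,k^{-1/2}\quad\text{when } n/k\le\|v(x)\|<\infty.\tag{2.1}
$$

Following [4], we normalize the error by the standardized norm. With $\Omega_P=\{x:n/k\le\|v(x)\|\le2n/k\}$, define

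$$
\mathcal R(\hat D)=\inf\Big\{\varepsilon:\sup_{P\in\mathcal P_d(\gamma,L)}P^n\Big(\sup_{x\in\Omega_P}\|v(x)\|\,|\hat D(x)-\mathrm{pD}_s(x;P)|>\varepsilon\Big)\le\delta\Big\},
$$

and $\mathcal R^*_d=\inf_{\hat D}\mathcal R(\hat D)$. We also use the notation

$$
y=\tfrac kn v,\qquad s_j=\tfrac1{y_j}=\tfrac nk(1-F_j),\qquad \nu=\tfrac1k\sum_{i\le n}\delta_{X_i},\qquad K=\tfrac{10}\tau,\qquad\lambda=\tfrac{\log k}k,
$$
$$
\omega(t)=1\wedge(Lt)^\gamma,\qquad \psi(p)=\sqrt{p\log(e+1/p)/k}+\lambda .
$$

We call the functions $s_j$ *scores*. The rank versions of $y$ and $s_j$ are $\hat y$ and $\hat s_j$. We say that $P$ has *Pareto tails* if $s_j(x)\wedge K=(c_jx_+^{-\alpha_j})\wedge K$ for all $x$ and $j$, with unknown $c_j,\alpha_j>0$.

### 2.3 Unknown Margins in Multivariate EVT - Related Works

For smooth bivariate models, $\hat\Phi$ is asymptotically normal at rate $k^{-1/2}$ [9, 11, 15]. Finite-sample bounds in any dimension are proved in [5], under a Lipschitz-type condition on the mass near the boundaries of the sets considered. They underlie the bound of [4], which is the closest result to ours. None of these works gives a minimax lower bound. Our upper bound for $\hat D_{\rm rank}$ is a routine adaptation of their framing-set method.

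Dependence is known to help in estimating margins: [2] obtains efficiency gains at the root-$n$ rate in parametric copula models. On a logarithmic scale, our bivariate tail model resembles a transformation model with unknown error law, a setting in which [14] obtains root-$n$ estimators under smoothness conditions. Selecting any model that passes a family of multiscale checks is an idea we take from [6, 8]. The lower bounds use the standard methods of Fano and Le Cam [17]. To our knowledge, the rate $\rho$, the examples, and the contrast between $d=2$ and $d\ge3$ are new.

## 3 The Bivariate Case

### 3.1 The Minimax Rate

**Theorem 3.1.** *For $d=2$ we have $\mathcal R_2^*\asymp\rho$. The upper bound is attained by an estimator that does not depend on $\gamma$ or $L$. The lower bound holds on a subfamily whose members share one copula.*

Here is an informal account of the elbow. Let $\Phi$ have a peak of width $\ell$ and mass $p=(L\ell)^\gamma$. Distort one margin by $\eta$ over a window of length $b$. The depth then changes by $p\eta/\ell$.

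The distortion is visible in the margin, with information $k\eta^2/b$. It is also visible as a bend in the ridge formed by the peak, with information $k\eta^2bp/\ell^2$. The two balance at $b=\ell/\sqrt p$. The undetectable error is then $(p^{3/2}/(k\ell))^{1/2}$, which is proportional to $\ell^{(3\gamma-2)/4}$. Wide peaks are therefore hardest when $\gamma>2/3$, and narrow peaks when $\gamma<2/3$.

### 3.2 Statistical Inference - Refitting the Margins

For $d=2$, let $T=1/\|y\|$, $W=\arctan(y_2/y_1)$ and $Z=(T,W)$. Equivalently, $s=(T/\cos W,\,T/\sin W)$. If a score vanishes we set $T=W=0$.

Put $J_a=[a,\pi/2-a]$ and regard $\Phi$ as a measure on $J_\tau$. It is atomless and satisfies $\Phi(J)\le2\omega(|J|)$ for every interval $J$. In these coordinates $\mu$ is the product of Lebesgue measure and $\Phi$. Moreover $\Omega_P=\{1/2\le T\le1\}$, and the angular depth at angle $w$ is $\Phi[0,w]\wedge\Phi[w,\pi/2]$.

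Ranks make the marginal scores uniform. We require in addition that the fitted radius and angle look independent at every scale.

**Definition 3.1 (Admissible fit).** Let $s_1',s_2':\mathbb R\to[0,\infty)$ be nonincreasing, with associated coordinates $Z'=(T',W')$. Let $\Phi'$ be an atomless measure on $J_\tau$ of mass at most 2. The pair $(s',\Phi')$ is *admissible* if

$$
\big|\nu(s_j'\in I)-|I|\big|\le\kappa\,\psi(|I|)\tag{F1}
$$
for $j=1,2$ and all intervals $I\subset[0,K]$, and
$$
\big|\nu(T'\in I,\,W'\in J)-|I|\Phi'(J)\big|\le\kappa\,\psi\big(|I|\Phi'(J)\big)\tag{F2}
$$
for all intervals $I\subset[0,2]$ and $J$. Here $\kappa=\kappa(\tau,\delta)$ is a sufficiently large constant.

The estimator in Theorem 3.1 picks any admissible fit and returns

$$
\hat D_{\rm fit}(x)=\tfrac kn\,T'(x)\,\big(\Phi'[0,W'(x)]\wedge\Phi'[W'(x),\pi/2]\big).
$$

It returns $0$ if there is no admissible fit. We do not know how to find such a fit efficiently. When $\gamma$ and $L$ are given, there is an explicit alternative, which uses a different radial window at each angular scale.

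**Algorithm 1 (Multiscale polar depth).** *Input:* the sample, $k,\gamma,L,\tau$, and a test point $x$.

1. Compute the coordinates $(\hat T,\hat W)$ from the rank scores $\hat s$. Discard the observations with $\hat W\notin J_{3\tau/4}$. If $\hat W(x)\notin J_{3\tau/4}$, return $0$.
2. Let $\ell_m=2^{-m}\tau/100$ and $b_m=\ell_m/\sqrt{\omega(\ell_m)}$, for those $m\ge0$ with $\ell_m\sqrt{\omega(\ell_m)}\ge\lambda$.
3. Let $\chi(t)$ be $(1-t)/2$ clipped to $[0,1]$. Put $f_0=\chi(\cdot/\ell_0)$ and $f_m=\chi(\cdot/\ell_m)-\chi(\cdot/\ell_{m-1})$ for $m\ge1$.
4. Compute
$$G_\pm=\sum_m\frac1{kb_m}\sum_{i:\ 0\le\hat T(X_i)-\hat T(x)\le b_m} f_m\big(\pm(\hat W(X_i)-\hat W(x))\big).$$

*Output:* $\hat D_{\rm ms}(x)=\frac kn\hat T(x)\,(G_+\wedge G_-)$.

**Proposition 3.1.** *Let $d=2$ and $\rho<1$. Then $\mathcal R(\hat D_{\rm ms})\lesssim\rho$ if $\gamma\ne2/3$, and $\mathcal R(\hat D_{\rm ms})\lesssim\rho\log k$ if $\gamma=2/3$.*

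### 3.3 Extrapolation under Pareto Tails

Estimation beyond the sample requires a model for the margins. Under an exact Pareto model, roughness costs nothing in the plane.

**Proposition 3.2.** *Let $P\in\mathcal P_2(\gamma,L)$ have Pareto tails, and restrict Definition 3.1 to scores of that form. With probability at least $1-\delta$, for all $x$ with $1\le\|y(x)\|\le e^{\sqrt k}$,*
$$
\|v(x)\|\,|\hat D_{\rm fit}(x)-\mathrm{pD}_s(x;P)|\le C(\tau,\delta)\,\frac{1+\log\|y(x)\|}{\sqrt k}.
$$

This is the familiar order of the relative error in extrapolating a univariate tail probability [7, Chapter 4].

## 4 Rank Standardization and Higher Dimensions

We first give the exact order of the risk of the rank-based estimator.

**Theorem 4.1.** *For every $d\ge2$, $\mathcal R(\hat D_{\rm rank})\asymp\bar\rho$.*

In the plane, with $L$ fixed and $\gamma<1$, ranks thus lose a power of $k$. From dimension three on, they are optimal.

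**Theorem 4.2.** *For $d\ge3$, $\mathcal R_d^*\asymp\bar\rho$. The lower bound is witnessed by two distributions in $\mathcal P_d(\gamma,L)$ with Pareto tails and no bias, whose sets $\Omega_P$ share a point $r_0\mathbf 1$. For each $x=r\mathbf 1$ with $r\ge r_0$, every estimator satisfies*
$$\|v(x)\|\,|\hat D(x)-\mathrm{pD}_s(x;P)|\ge c\bar\rho$$
*with probability at least $1/4$ under one of the two.*

The two distributions have the same angular law on the original scale, and their tail indices differ by $O(k^{-1/2})$. Standardization raises every coordinate to the power given by the tail index. This maps rays to rays, but it bends hyperplanes when $d\ge3$. A point of depth zero on a flat face of the support then acquires a positive depth. Since $r$ is arbitrary, the lower bound also applies in the extrapolation regimes of [4, Corollary 5.1].

Finally, we return to the smoothness condition used in [4].

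**Corollary 4.1.** *Replace Assumption 2.2 by the condition that $\Phi$ has a density bounded by $L$ with respect to surface measure. Then*
$$
\mathcal R_2^*\asymp1\wedge\sqrt{\frac{L\log L}k},\qquad \mathcal R_d^*\asymp1\wedge\frac L{\sqrt k}\quad(d\ge3).
$$

The linear dependence on the density bound in [4, Theorem 5.1] is therefore unavoidable for $d\ge3$. In the plane, consistency is possible exactly when $k\gg L\log L$, whereas ranks need $k\gg L^2$.

## 5 Conclusion

Within the model of Section 2.2, we have found the minimax cost of unknown margins for the standardized polar depth, including logarithmic factors. In the plane, the independence of radius and angle can be used to correct the marginal errors that affect the depth. In higher dimensions, uncertainty about a single tail index already forces the rate obtained with ranks.

Several questions remain open. We have not tracked how the constants depend on $d$ and $\tau$, nor treated larger biases. For $d\ge3$ we give only a lower bound far beyond the sample. An efficient algorithm that adapts to $\gamma$ and $L$ would also be useful.

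## A Proofs and Intermediate Results

### A.1 Proofs of Results from Section 3

Let $\mathcal E$ be the event that the true pair $(s,\Phi)$ is admissible and every observation with $T\le2$ has $W\in J_\tau$. The second property holds almost surely, by Assumptions 2.1 and 2.3. Each $s_j(X_j)$ is uniform on $[0,n/k]$, and $k^{-1/2}p\lesssim\psi(p)$ for bounded $p$. Lemma B.2 and Assumption 2.3 therefore give $\mathbb P(\mathcal E)\ge1-\delta$ for large $\kappa$.

The upper bounds below hold on $\mathcal E$ for all admissible fits at once. For a measurable choice, take the first admissible member of a fixed countable family that approximates scores on finite sets and measures in Kolmogorov distance. The coordinates counted in (F1) and (F2) have no ties almost surely. A close enough approximation of the truth thus changes each count by at most four, and is admissible once $\kappa$ is enlarged.

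#### A.1.1 Intermediate results

We use the nested rectangles
$$Q_1=[\tfrac12,1]\times J_{\tau/2},\qquad Q_2=[0.4,1.1]\times J_{\tau/3},\qquad Q_3=[\tfrac14,2]\times J_{\tau/4}.$$
For two pairs of scores $s,s'$, write $h=(h_T,h_W)=Z'-Z$. The hypotheses of the next two lemmas are symmetric, so the two pairs may be exchanged.

**Lemma A.1 (Comparison of scores).** *Let $s$ and $s'$ both satisfy (F1).*

*(a) $|s_j\wedge K-s_j'\wedge K|\lesssim k^{-1/2}$ everywhere.*

*(b) If $Z(x),Z(\xi)\in Q_3$, then $\|h(x)\|\lesssim k^{-1/2}$ and $\|h(x)-h(\xi)\|\lesssim\psi(\|Z(x)-Z(\xi)\|)$.*

*(c) If $T(x)\in[\frac12,1]$ and $W(x)\notin J_{\tau/2}$, then $W'(x)\notin J_{3\tau/4}$.*

*Proof.* (a) The half-line $[t,\infty)$ lies between $\{s_j<s_j(t)\}$ and $\{s_j\le s_j(t)\}$, and likewise for $s_j'$. By (F1), both truncated scores at $t$ are within $Ck^{-1/2}$ of $\nu\{x:x_j\ge t\}\wedge K$.

(b) On $\{Z\in Q_3\}$ we have $s\in[1/4,9/\tau]^2$. So $e=s'-s$ is $O(k^{-1/2})$ there, by (a). Let $p=|s_j(x_j)-s_j(\xi_j)|$, and let $q$ be the same increment of $s_j'$. The same sandwich argument shows that the $\nu$-mass between $x_j$ and $\xi_j$ is within $\kappa\psi(p)$ of $p$ and within $\kappa\psi(q)$ of $q$. Lemma B.1(iii) gives $|p-q|\lesssim\psi(p)$.

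Put $b=\|Z(x)-Z(\xi)\|$. Since $p\lesssim b$, we get $\|e(x)-e(\xi)\|\lesssim\psi(b)$. The map $\Pi:s\mapsto Z$ is $C^2$ on $[1/8,K]^2$, and $h=\int_0^1D\Pi(s+te)\,e\,dt$. Hence $\|h\|\lesssim k^{-1/2}$ and
$$\|h(x)-h(\xi)\|\lesssim\psi(b)+bk^{-1/2}\lesssim\psi(b).$$

(c) By symmetry suppose $W(x)<\tau/2$. Then $s_1\in[1/2,2]$, and (a) gives
$$\tan W'=s_1'/s_2'\le s_1/(s_2\wedge K)+Ck^{-1/2}\le\tan(\tau/2)+Ck^{-1/2}.\qquad∎$$

**Lemma A.2 (Local transfer of mass).** *Let $(s,\Phi)$ and $(s',\Phi')$ be admissible. Let $Z(x)\in Q_2$ and $\lambda\le b\le\tau/100$, and let $J\subset[W(x)-4b,W(x)+4b]$ be an interval. For a constant $C_1$, the interval*
$$J'=J+h_W(x)+[-C_1\psi(b),C_1\psi(b)]$$
*satisfies*
$$\Phi(J)\le\Phi'(J')+Cb^{-1}\psi\big(b\,(\Phi(J)\wedge\Phi'(J'))\big).$$

*Proof.* We may assume $\Phi'(J')\le\Phi(J)$. Let $I=[T(x),T(x)+b]$, so that $I\times J\subset Q_3$. By Lemma A.1(b), $\{Z\in I\times J\}\subset\{Z'\in I'\times J'\}$ for an interval $I'\subset[0,2]$ of length $b+2C_1\psi(b)\lesssim b$. Condition (F2) for both fits and Lemma B.1(iii) give
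$$b\,\Phi(J)\le(b+2C_1\psi(b))\,\Phi'(J')+C\psi(b\,\Phi'(J')).$$
Finally, $\psi(b)\Phi'(J')\le2\psi(b\,\Phi'(J'))$ by Lemma B.1(i). ∎

The next lemma is the key step. If a fit reverses the order of two angles, then $\Phi$ is nearly invariant under a shift near them. Any mass between the two angles is then repeated many times, and Assumption 2.2 limits how large it can be.

**Lemma A.3 (Inversions carry little mass).** *Let $\rho<1$. On $\mathcal E$, let $(s,\Phi)$ be the truth and let $(s',\Phi')$ be admissible. If $Z(x),Z(\xi)\in Q_1$, $W(x)<W(\xi)$ and $W'(x)\ge W'(\xi)$, then $\Phi[W(x),W(\xi)]\lesssim\rho$.*

*Proof.* Put $a=W(x)$ and
$$\sigma=h_W(x)-h_W(\xi)=(W(\xi)-W(x))+(W'(x)-W'(\xi)).$$
Both summands are nonnegative, and $\sigma\lesssim k^{-1/2}$. It suffices to bound $\Phi[a,a+\sigma]$.

We use the notation $\ell_*$ and $b(\ell)$ of Lemma B.3. Choose $c_1\le1/(4C_1)$ so small that $c_1\sigma\le\psi(\tau/100)$. If $c_1\sigma\le\psi(b(\ell_*))$, that lemma gives $\sigma\lesssim\ell_*$, and so $\Phi[a,a+\sigma]\lesssim\omega(\ell_*)\lesssim\rho$.

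Otherwise there is $\ell>\ell_*$ such that $b=b(\ell)$ satisfies $\psi(b)=c_1\sigma$. Then $\lambda\le\ell\le b\le\tau/100$. With $p=\omega(\ell)$, Lemma B.3 gives
$$p\sigma/\ell+\psi(bp)/b\lesssim\rho.\tag{A.1}$$
If $\ell\le\sigma$, concavity gives $\omega(\sigma)\le p\sigma/\ell$ and we are done. Assume from now on that $\sigma<\ell$.

Let $J\subset[a,a+2\ell]$ be an interval. Lemma A.2 at $x$ transfers its mass to an interval $J'\subset J+h_W(x)+[-\sigma/4,\sigma/4]$. We have $Z'(\xi)\in Q_2$ and
$$J'-W'(\xi)\subset[-\sigma/4,\,2\ell+5\sigma/4]\subset[-4b,4b].$$
So Lemma A.2 applies again at $\xi$, with the two fits exchanged. It transfers the mass of $J'$ to an interval contained in $J+[\sigma/2,3\sigma/2]$. The latter set and $J$ both have $\Phi$-mass at most $6p$. By (A.1),
$$\Phi(J)\le\Phi\big(J+[\sigma/2,3\sigma/2]\big)+C\rho .$$

Take $J=[a',a'+t]$ with $a'\in\{a,a+\sigma/2\}$ and $0\le t\le\ell$. Writing both sides in terms of the distribution function of $\Phi$ and rearranging,
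$$\Phi[a',a'+\sigma/2]\le\Phi[a'+t,\,a'+t+3\sigma/2]+C\rho.$$
The average of the first term on the right over $t\in[0,\ell]$ is at most
$$\frac{3\sigma}{2\ell}\,\Phi[a',a'+3\ell]\le9p\sigma/\ell\lesssim\rho .$$
Adding the bounds for the two values of $a'$ finishes the proof. ∎

#### A.1.2 Proof of Theorem 3.1: upper bound

Work on $\mathcal E$ with an admissible fit. We first claim that, for all intervals $I\subset[\frac12,1]$ and $J$,
$$\nu(T\in I,\,W'\in J)=|I|\Phi'(J)+O(k^{-1/2}).\tag{A.2}$$
The observations with $T'\in I$ and $W'\notin J_\tau$ have mass at most $2\kappa\lambda$. Any other observation in $\{T\in I\}\triangle\{T'\in I\}$ has $Z$ or $Z'$ in $Q_3$. By Lemma A.1(b), its coordinate $T$ is within $Ck^{-1/2}$ of an endpoint of $I$. The symmetric difference therefore has mass $O(k^{-1/2})$, and (F2) yields (A.2). In particular, the total masses of $\Phi$ and $\Phi'$ differ by $O(k^{-1/2})$.

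Let $x\in\Omega_P$, $w=W(x)$ and $w'=W'(x)$. If $w\notin J_{\tau/2}$, both angular depths vanish, by Lemma A.1(c). Otherwise $Z(x)\in Q_1$ and $|T'(x)-T(x)|\lesssim k^{-1/2}$. The normalized error is then bounded, which settles the case $\rho=1$.

Let $\rho<1$. Consider the observations with $T\in[\frac12,1]$ for which exactly one of $W\le w$ and $W'\le w'$ holds. Each has $W=w$ or forms an inversion with $x$. Apply Lemma A.3 to the outermost one on each side of $w$. It shows that all their angles lie in an interval of $\Phi$-mass $O(\rho)$. Since $k^{-1/2}\le\rho$, (F2) and (A.2) give
$$|\Phi[0,w]-\Phi'[0,w']|\lesssim\rho .$$
The same bound holds for the complementary arcs, and (2.1) concludes. ∎

#### A.1.3 Proof of Theorem 3.1: lower bound

**The copula.** Let $L'=cL$ and $0<\ell\le1/L'$. Put $p=(L'\ell)^\gamma\in[\ell,1]$ and $b=\ell/\sqrt p\in[\ell,\sqrt\ell]$. Define
$$g(w)=(1-|w|)_+^2\big(1+p\ell^{-1}e^{-|w|/\ell}\big),\qquad m(z)=a^{-1}e^{-(z_1+z_2)/2}g(z_2-z_1),$$
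where $a=\int e^{-w/2}g(w)\,dw\asymp1$. Let $\mu$ have density $m$ in the coordinates $z_j=\log y_j$. Since $g$ is even, both marginal densities are $e^{-z}$. Also $m(z+t\mathbf 1)=e^{-t}m(z)$, so $\mu$ is an exponent measure.

In the variable $w=\log(y_2/y_1)$, its angular measure has density $a^{-1}\sqrt{2\cosh w}\,g(w)\asymp g(w)$. It is symmetric and is supported where $\min_j\theta_j>1/3$. An arc of length $t\le1$ has mass at most
$$C\big(t+p(1\wedge t/\ell)\big)\le C(L't)^\gamma.$$
Assumptions 2.1 and 2.2 thus hold for small $c$. When $\gamma=1$, the angular density is at most $CL'\le L$.

The restriction of $\mu$ to $\{\|y\|\ge3\}$ is carried by $[1,\infty)^2$. Its margins are dominated by the unit Pareto law and agree with it on $[3,\infty)$. Add a product measure on $[1,3]^2$ that supplies the missing marginal mass. This gives the law of a vector $V$ with unit Pareto margins, equal to $\mu$ on $\{\|y\|>5\}$. Assumption 2.3 holds with no bias.

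Let $P_0$ be the law of $(\log(kV_j/n))_{j=1,2}$. It has density $(k/n)m$ on $\{x_2\ge-1/2\}$.

**The hypotheses.** Let $N=\lfloor1/(8b)\rfloor$, $t_i=2bi$ for $1\le i\le N$, and $0<\eta\le\ell/2$. The maps
$$\zeta_i(t)=t+\eta(1-|t-t_i|/b)_+$$
are increasing bijections. Let $P_i$ be the image of $P_0$ under $x\mapsto(x_1,\zeta_i^{-1}(x_2))$. All the $P_i$ have the same copula and belong to the class.

The points $x^{(i)}=(t_i,t_i)$ lie in every $\Omega_{P_j}$. Under $P_j$ with $j\ne i$, we have $y(x^{(i)})=(e^{t_i},e^{t_i})$, whose angular depth is $\Phi(\mathbb S)/2$. Under $P_i$, we have $y(x^{(i)})=(e^{t_i},e^{t_i+\eta})$. This point has a larger norm, and its angular depth is smaller by $\Phi\{0\le w\le\eta\}\gtrsim p\eta/\ell$. An estimator whose normalized error is below $cp\eta/\ell$ therefore identifies $i$.

**The information.** For $|t|\le\eta$,
$$g(w+t)\le C(g(w)+\eta^2),\qquad\int\big(\sqrt{g(w+t)}-\sqrt{g(w)}\big)^2dw\lesssim\eta^2/b^2.\tag{A.3}$$
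For the first bound, when $|w|\le1/2$ both factors of $g$ change by a bounded ratio. When $|w|>1/2$ the second factor is bounded and $(1-|w+t|)_+^2\le2(1-|w|)_+^2+2\eta^2$. The second bound follows from $\int((\sqrt g)')^2\le8+p/\ell^2\lesssim b^{-2}$.

Outside the strip $\{|x_2-t_i|<b\}$, $P_i$ equals $P_0$. Inside it, $P_i$ has density $(k/n)\,m(x_1,\zeta_i(x_2))\,\zeta_i'(x_2)$, where $|\zeta_i'-1|\le\eta/b\le1/2$. Integrating first in $x_1$ and using (A.3),
$$\int(\sqrt{dP_i}-\sqrt{dP_0})^2\lesssim\frac kn\cdot\frac{\eta^2}b .$$

Let $M$ be $P_0$ plus $(k/n)\eta^2$ times Lebesgue measure on $[-2,2]^2$, and let $\bar P=M/M(\mathbb R^2)$. By (A.3), $f=dP_i/dM$ is bounded by a constant. Using $\log M(\mathbb R^2)\le M(\mathbb R^2)-1$,
$$\mathrm{KL}(P_i\|\bar P)\le\int(f\log f-f+1)\,dM\le\int(f-1)^2dM\lesssim\int(\sqrt f-1)^2dM\lesssim\frac kn\cdot\frac{\eta^2}b.$$

Take $\eta=(\ell/2)\wedge c\sqrt{b\log(1/b)/k}$, so that $n\,\mathrm{KL}(P_i\|\bar P)\le\frac14\log N$. Since $L$ is large, $N\ge16$. By Fano's inequality, every test of $i$ has average error probability at least $1-(\frac14\log N+\log2)/\log N\ge1/2$. Hence
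$$\mathcal R_2^*\gtrsim\frac{p\eta}\ell\asymp p\wedge\sqrt{\frac{p\log(1/b)}{kb}} .$$

**The choice of scale.** Taking $\ell=1/L'$ gives $\mathcal R_2^*\gtrsim1\wedge\sqrt{L\log L/k}$. This settles the case $\gamma>2/3$. It also settles the case $L'\lambda>1$, since then $L\log L\gtrsim k$.

In the remaining case, choose $\ell$ so that $bp=\ell\sqrt p=\lambda$. Then $p=(L'\lambda)^{2\gamma/(2+\gamma)}$. Also $b^3\le bp=\lambda$, so $\log(1/b)\gtrsim\log k$. The lower bound is then of order $p\asymp\rho$. ∎

#### A.1.4 Proof of Proposition 3.1

The rank scores of the sample form a grid of step $n/(k(n+1))$, so they satisfy (F1). Work on $\mathcal E$ and let $x\in\Omega_P$. By Lemma A.1(b) and (c), Step 1 returns $0$ only when the true angular depth vanishes, and otherwise $Z(x)\in Q_1$.

Let $S_m$ be the $m$th summand of $G_+$. Let $S_m^0$ be the same expression computed with the true coordinates. No observation contributing to $S_m^0$ is discarded. Write $p_m=\omega(\ell_m)$ and $I_m=\int f_m(w-W(x))\,\Phi(dw)$. Since $\ell_0=b_0$ is a constant, Lemma A.1(b) and (F2) give $S_0=I_0+O(k^{-1/2})$.

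For $m\ge1$, the function $f_m$ is $\ell_m^{-1}$-Lipschitz, vanishes outside $[-2\ell_m,2\ell_m]$, and has total variation at most 2. Consider an observation contributing to $S_m$ or $S_m^0$. By Lemmas A.1(b) and B.3, its positions relative to $x$ in the two coordinate systems differ by at most $C\psi(b_m)\lesssim\ell_m$. By (F2), these observations have total mass $O(b_mp_m)$. There are three sources of error.

- Changing the argument of $f_m$ costs $O(p_m\psi(b_m)/\ell_m)$.
- Changing the radial window involves two rectangles of size $C\psi(b_m)\times C\ell_m$. It costs $O((p_m\psi(b_m)+\lambda)/b_m)=O(\psi(b_mp_m)/b_m)$.
- The function $f_m$ is a signed mixture of indicators of subintervals of $[-2\ell_m,2\ell_m]$. So (F2) gives $|S_m^0-I_m|\lesssim\psi(b_mp_m)/b_m$.

Thus $|S_m-I_m|\lesssim\epsilon(\ell_m)$, in the notation of Lemma B.3. The sum $\sum_m I_m$ telescopes, and the last scale is below $2\ell_*$. Hence this sum is within $C\omega(\ell_*)$ of $\Phi[0,W(x)]$. Lemma B.3 bounds the total error. The same argument applies to $G_-$, and (2.1) concludes. ∎

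#### A.1.5 Proof of Proposition 3.2

Work on $\mathcal E$, where the truth is one of the restricted fits. Consider points with $T\le1$. If $s_2>9/\tau$, then $s_1\le1.1$, and Lemma A.1(a) gives $W,W'<\tau$. Both angular depths then vanish. The case $s_1>9/\tau$ is symmetric.

Where $s_1,s_2\le9/\tau$, both pairs of scores are power functions, so $\log s_j'=a_j\log s_j+e_j$. Lemma A.1(a) at $s_j=1$ and $s_j=2$ gives $|a_j-1|+|e_j|\lesssim k^{-1/2}$. On the stated range it follows that
$$T'/T=1+O\big((1+|\log T|)k^{-1/2}\big).$$
Put $\beta=a_1-a_2$. From $s_1=T/\cos W$ and $s_1/s_2=\tan W$ we get
$$\log\tan W'=\zeta(W)+\beta\log T,\qquad\zeta(w)=a_2\log\tan w-\beta\log\cos w+e_1-e_2 .$$
The function $\zeta$ is strictly increasing, because $|\beta|<a_2$.

Let $G(z)=\Phi\{\zeta\le z\}$ and $\tilde G(z)=\Phi'\{\log\tan\le z\}$. Fix $t\in\{0.6,0.9\}$, and consider the observations in the windows $T\in[t-0.1,t]$ and $T\in[t,t+0.1]$. In one window, $\zeta(W)\le z$ implies $\log\tan W'\le z+\beta\log t$. In the other, the converse holds. So (F2) and (A.2) give
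$$\sup_z|G(z)-\tilde G(z+\beta\log t)|\lesssim k^{-1/2}.$$

Comparing the two values of $t$ shows that $\tilde G$ increases by $O(k^{-1/2})$ on every interval of length $|\beta|\log1.5$. Adding $O(1+|\log T|)$ such increments gives
$$|G(z)-\tilde G(z+\beta\log T)|\lesssim(1+|\log T|)k^{-1/2}.$$
At $z=\zeta(W(x))$ and $T=T(x)$, the left side is $|\Phi[0,W(x)]-\Phi'[0,W'(x)]|$. The total masses differ by $O(k^{-1/2})$, so (2.1) concludes. No constant in this argument involves $\gamma$ or $L$. ∎

### A.2 Proofs of Results from Section 4

#### A.2.1 Proof of Theorem 4.1

**Upper bound.** If $U_n$ is a uniform empirical distribution function, then $U_n(t)/t$ is a reverse martingale. Doob's inequality gives
$$\mathbb P\Big(\sup_{a\le t\le1}|U_n(t)/t-1|>\varepsilon\Big)\le(na\varepsilon^2)^{-1}.$$
Apply this to each margin with $a=2^{-m}k/n$ and $\varepsilon=C2^{3m/4}k^{-1/2}$, and sum over $m\ge0$. The score $\hat s_j(t)$ is within $2/k$ of $\nu(s_j\le s_j(t))$. Hence, with probability at least $1-\delta/2$,
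$$\|\hat y(x)-y(x)\|\le Ck^{-1/2}(1\vee\|y(x)\|)^{3/4}\,\|y(x)\|\quad\text{whenever }\|y(x)\|\le\sqrt k.\tag{A.4}$$

For $\varepsilon=C'k^{-1/2}$ with $C'$ large, define the framing sets
$$\Gamma_u^\pm=\{z:1\mp\varepsilon\le\|z\|\le\sqrt k,\ \langle u,\theta(z)\rangle\ge\mp\varepsilon\|z\|^{3/4}\}.$$
By (A.4),
$$\nu(y\in\Gamma_u^-)\le\hat\Phi(H_u)\le\nu(y\in\Gamma_u^+)+\nu(\|y\|>\sqrt k).$$
Each framing set is the intersection of a fixed annulus with a nonnegativity set from a $(d+1)$-dimensional function space. They therefore form VC classes of bounded dimension. By Assumption 2.2,
$$|\mu(\Gamma_u^\pm)-\Phi(H_u)|\le Ck^{-1/2}+\int_{1/2}^\infty(L\varepsilon r^{3/4})^\gamma\frac{dr}{r^2}\lesssim(L/\sqrt k)^\gamma .$$
All these masses are bounded. Lemma B.2 and Assumption 2.3 thus give $\sup_u|\hat\Phi(H_u)-\Phi(H_u)|\lesssim\bar\rho$, with total probability at least $1-\delta$. Without the angular constraint, the same argument gives $|\hat\Phi(\mathbb S)-\Phi(\mathbb S)|\lesssim k^{-1/2}$.

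It remains to account for the error in the test point. Suppose $\theta\in H_u$ and $\|\theta'-\theta\|\le t<1$. Then $u'=u+t\theta'$ satisfies $\theta'\in H_{u'}$, and $\mathbb S\cap H_{u'}\setminus H_u\subset\{|\langle u,\cdot\rangle|\le t\}$. Therefore
$$|\mathrm{aD}(\theta;\Phi)-\mathrm{aD}(\theta';\Phi)|\le d\wedge(Lt)^\gamma .$$
Together with (A.4) and (2.1), this proves the upper bound.

**Lower bound.** For $d\ge3$ it follows from the lower bound in Theorem 4.2. Let $d=2$. The class increases with $L$, so we may assume $L\le\sqrt k$. Use the law $P_0$ of Section A.1.3 with $\ell=c_0k^{-1/2}$, so that $p\asymp\bar\rho$. Enlarge the constants so that $\mathcal E$ and the bound on $\hat\Phi(\mathbb S)$ hold together with probability at least $0.9$.

For $a\in[3/4,1]$, let $x_a\in\Omega_{P_0}$ be the point with $s(x_a)=(a,a)$. Its angular depth is $\Phi(\mathbb S)/2$. On $\mathcal E$, Taylor's formula gives
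$$\log\tan\hat W(x_{3/4})-\log\tan\hat W(x_1)=\frac1k\sum_{i\le n}\big[f(s_1(X_{i1}))-f(s_2(X_{i2}))\big]+O(1/k),$$
where $f$ equals $1/3$ on $[0,3/4]$, equals $-1$ on $(3/4,1]$, and vanishes beyond.

The summands are centred and bounded. They equal $-1$ on $\{3/4<s_1\le1<s_2\}$. This set has probability at least $ck/n$, uniformly in $\ell$, because $g(w)\ge(1-|w|)_+^2$. By the Berry–Esseen theorem, with probability at least $1/2$ the preceding events hold and the two estimated angles differ by at least $c_2k^{-1/2}$. Here $c_2$ does not depend on $c_0$. Call these angles $w_-<w_+$.

By Lemma A.1(b), $\hat W(x_a)$ changes by $O(\lambda)$ when $a$ changes by at most $1/k$. So for some $a_*$, the angle $\hat W(x_{a_*})$ is within $C\lambda$ of $(w_-+w_+)/2$. Choose the constants $c_0$ and $c_3$ small. By the same lemma, every observation with $|T-T(x_{a_*})|\le c_3$ and $|W-\pi/4|\le\ell$ has $\hat T\le1$ and $\hat W\in(w_-,w_+)$. Condition (F2) then gives
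$$\hat\Phi(w_-,w_+)\ge cp-Ck^{-1/2}.$$

The estimated angular depths of $x_{3/4}$ and $x_1$ add up to at most $\hat\Phi(\mathbb S)-\hat\Phi(w_-,w_+)$. The true ones add up to $\Phi(\mathbb S)$. The radial factors have relative error $O(k^{-1/2})$. Hence $\mathcal R(\hat D_{\rm rank})\ge cp-Ck^{-1/2}$. Theorem 3.1 also gives $\mathcal R(\hat D_{\rm rank})\gtrsim k^{-1/2}$, and the two bounds together yield $\mathcal R(\hat D_{\rm rank})\gtrsim p$. ∎

#### A.2.2 Proof of Theorem 4.2

The upper bound was proved in Section A.2.1. For the lower bound, put $q=d-1\ge2$, $L'=cL$, and $\eta=c'(k^{-1/2}\wedge1/L')$ with $c'$ small.

**Construction.** Take three independent random elements.

- $B$ is uniform on the ball of radius $1/2$ in the hyperplane $\mathbf 1^\perp\subset\mathbb R^q$.
- $E$ satisfies $\mathbb P(E\le t)=(L't)^\gamma$ for $0\le t\le1/L'$.
- $R$ is Pareto with index $\alpha$ on $[1,\infty)$ with probability $4Kk/n$, and is uniform on $(0,1)$ otherwise.

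Let $A=(\mathbf 1+B+E\mathbf 1,\,1)\in[1/2,2]^d$. For $\alpha\in\{1,1-\eta\}$, let $P_\alpha$ be the law of $X=RA$.

**Membership in the class.** Put $m_j=\mathbb E A_j^\alpha\in[1/2,2]$ and $\tilde A_j=A_j^\alpha/m_j\in[1/4,4]$. For $t\ge2$ we have $s_j(t)=4Km_jt^{-\alpha}$, and $s_j(2)\ge K$. So the margins, which are continuous, have Pareto tails.

If $R>4$, then $y(X)=R^\alpha\tilde A/(4K)$. If $R\le4$, both sides of this identity have norm at most $4\sqrt d/K<1/2$. For $t\ge1/2$ it follows that
$$\frac nk\,\mathbb P\big(\|y(X)\|\ge t,\ \theta(y(X))\in\cdot\big)=\frac{\Phi_\alpha(\cdot)}t,\qquad \Phi_\alpha(\cdot)=\mathbb E\big[\|\tilde A\|;\ \theta(\tilde A)\in\cdot\big].$$
Thus there is no bias. Assumption 2.1 holds because $\theta_j(\tilde A)\ge1/(16\sqrt d)$.

For Assumption 2.2, write $A^\alpha=(A_j^\alpha)_{j\le d}$. It suffices to show that
$$\mathbb P(|\langle u,A^\alpha\rangle|\le t)\lesssim(L't)^\gamma\quad\text{for }u\in\mathbb S,\ t\le1/4,$$
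and then to take $c$ small. Since $A_d=1$, this event is empty unless $|u_j|\ge1/(8d)$ for some $j\le q$. In that case, as a subset of $[1/2,2]^q$, it meets each line parallel to the $j$th axis in an interval of length $O(t)$.

Put $e(a)=q^{-1}\sum_{i\le q}a_i-1$. The density of $(A_1,\dots,A_q)$ at $a$ vanishes when $e(a)<0$, and is at most $CL'^\gamma e(a)^{\gamma-1}$ otherwise. Its integral over such an interval is $O((L't)^\gamma)$, and Fubini's theorem gives the claim. When $\gamma=1$, this density is $O(L')$. So is the density of $\Phi_\alpha$, because $(A_1,\dots,A_q)\mapsto\theta(\tilde A)$ is bi-Lipschitz.

**The depth when $\alpha=1$.** Let $x=r\mathbf 1$ with $r\ge2$, so that $v(x)$ is proportional to $(1/m_j)_{j\le d}$. The halfspace $\{z:\sum_{j\le q}m_jz_j\le q\,m_dz_d\}$ contains $v(x)$. It contains $\tilde A$ only if $E=0$. The angular depth is therefore zero.

**The depth when $\alpha=1-\eta$.** By Taylor's formula,
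$$S:=\sum_{j\le q}(A_j^\alpha-1)=\alpha qE-\vartheta\,\eta\,(\|B\|^2+qE^2)\quad\text{for some }\vartheta\in[1/12,2].$$
Suppose $\|B\|\ge1/4$. Then $S<0$ if $E\le\eta/(200q)$, and $S>0$ if $2\eta\le E\le4\eta$. Both ranges of $E$ have probability at least $c(L'\eta)^\gamma$.

Let $H_u$ contain $v(x)$, and put $u_j'=u_j/m_j$, so that $\sum_{j\le d}u_j'\ge0$. Write $(u_1',\dots,u_q')=a\,e+\sigma\mathbf 1$, with $a\ge0$ and $e$ a unit vector of $\mathbf 1^\perp$. Such a vector exists because $q\ge2$. Since $\|A^\alpha-A\|\le C\eta$,
$$\langle u,\tilde A\rangle\ge\sum_{j\le q}u_j'(A_j^\alpha-1)\ge a\,(\langle e,B\rangle-C\eta)+\sigma S .$$
The event $\langle e,B\rangle\ge1/4$ has a positive probability that depends only on $d$, and it is independent of $E$. Intersect it with the range of $E$ for which $\sigma S\ge0$. On the intersection, $\tilde A\in H_u$. This holds for every such $u$, so
$$\Delta:=\mathrm{aD}(\theta(v(x));\Phi_{1-\eta})\gtrsim(L'\eta)^\gamma\asymp\bar\rho .$$

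**Testing.** The two laws of $(R,A)$ differ only in the Pareto component. Hence
$$n\,\mathrm{KL}(P_1\|P_{1-\eta})\le4Kk\,(-\eta-\log(1-\eta))\le4Kk\eta^2\le1/2 .$$
By Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation.

Choose $r_0$ so that $\|y(r_0\mathbf 1)\|=3/2$ under $P_1$. Then $2\le r_0\le C$, and this norm is $3/2+O(\eta)$ under $P_{1-\eta}$. So $r_0\mathbf 1$ lies in both sets $\Omega_P$. For $r\ge r_0$, the normalized depth $\|v(x)\|\,\mathrm{pD}_s(x;P)$ is $0$ under $P_1$ and $\Delta$ under $P_{1-\eta}$. The factor $\|v(x)\|$ under $P_{1-\eta}$ is at most four times its value under $P_1$.

An estimate thus cannot have normalized error below $\Delta/5$ for both laws. Under one of them, its error is at least $\Delta/5$ with probability at least $1/4>\delta$. ∎

#### A.2.3 Proof of Corollary 4.1

A density bounded by $L$ implies Assumption 2.2 with $\gamma=1$ and constant $CL$. This gives the upper bounds. For $\gamma=1$, the examples of Sections A.1.3 and A.2.2 have angular densities bounded by $CL'\le L$. This gives the lower bounds. ∎

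## B Auxiliary Lemmas

**Lemma B.1 (Properties of $\psi$).**

*(i) $\psi$ is increasing and concave. In particular, $\psi(ap)\le a\psi(p)$ for $a\ge1$, and $p\psi(b)\le2\psi(pb)$ for $p\le2$.*

*(ii) For $p\ge\lambda$, $\psi(p)\lesssim\sqrt{p\log(e+1/p)/k}\lesssim\sqrt{p\lambda}$.*

*(iii) If $p-\kappa\psi(p)\le q+\kappa\psi(q)$, then $p\le q+C\psi(p\wedge q)$.*

*Proof.* The function $p\log(e+1/p)$ is increasing and concave, which gives (i). The square root in $\psi$ is of order $\lambda$ at $p=\lambda$, and $\log(e+1/p)\le\log k$ for $p\ge\lambda$. This gives (ii).

For (iii), we may assume $p>q$. By (i) and (ii), $\kappa\psi(t)\le t/2+C\lambda$ for all $t\ge0$. The hypothesis then gives $p\lesssim q\vee\lambda$, and so $\psi(p)\lesssim\psi(q)$. ∎

**Lemma B.2 (Local deviations for rare events).** *Let $\pi=(n/k)P$. Let $\mathcal C$ be a suitably measurable VC class of bounded dimension, whose members lie in one set of $\pi$-measure at most a constant $K_0\ge1$. With probability at least $1-\delta$,*
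$$|\nu(A)-\pi(A)|\le C\psi(\pi(A))\quad\text{for all }A\in\mathcal C.$$

*Proof.* We use the peeling argument of [12]. For $p\le K_0$, let $\Delta_p$ be the supremum of $|\nu(A)-\pi(A)|$ over the sets $A\in\mathcal C$ with $\pi(A)\le p$. The local maximal inequality for VC classes [3, Corollary 5.1] gives
$$\mathbb E\Delta_p\lesssim\sqrt{p\log(eK_0/p)/k}+\log(eK_0/p)/k .$$
Bousquet's inequality [1] gives $\Delta_p\le2\,\mathbb E\Delta_p+C(\sqrt{pt/k}+t/k)$ with probability at least $1-e^{-t}$. Take $p=2^{-m}K_0$ and $t=m+\log(2/\delta)$, and apply a union bound over $0\le m\le\log_2(K_0k)$. ∎

Applied to the sets $\{\|y\|\ge1,\ y\in H_u\}$, this lemma also gives the known-margins row of the table in the Introduction.

**Lemma B.3 (Errors across scales).** *Let $\rho<1$, and define $\ell_*$ by $\ell_*\sqrt{\omega(\ell_*)}=\lambda$. Then $\omega(\ell_*)\lesssim\rho$. For $\ell\in[\ell_*,1]$, put*
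$$p=\omega(\ell),\qquad b=b(\ell)=\ell/\sqrt p,\qquad\epsilon(\ell)=\big(p^{3/2}\log(e/\ell)/(k\ell)\big)^{1/2}.$$
*Then $b(\ell)$ is continuous and increasing, $\psi(b)\lesssim\ell$, and*
$$\psi(bp)/b+p\psi(b)/\ell\lesssim\epsilon(\ell)\lesssim\rho .$$
*The sum of $\epsilon(\ell)$ along a geometric sequence of ratio 2 in $[\ell_*,1]$ is $O(\rho)$ if $\gamma\ne2/3$, and $O(\rho\log k)$ if $\gamma=2/3$.*

*Proof.* From $\omega(\ell_*)^{1/\gamma}\le L\ell_*$ we get $\omega(\ell_*)\le(L\lambda)^{2\gamma/(2+\gamma)}$. For $\gamma\le2/3$ the right side is $\rho$. For $\gamma>2/3$ the exponent exceeds $1/2$ and $L\lambda\le\rho^2(2+\log\rho^{-2})$, so the right side is again $O(\rho)$.

The monotonicity of $b(\ell)$ is immediate. For $\ell\in[\ell_*,1]$ we have $p\ge\ell$ and $b\ge bp\ge\lambda\vee\ell^{3/2}$. Lemma B.1(ii) gives $\psi(b)\lesssim\sqrt{b\lambda}\le b\sqrt p=\ell$. It also bounds both $\psi(bp)/b$ and $p\psi(b)/\ell$ by $C\sqrt{p\log(e/\ell)/(kb)}=C\epsilon(\ell)$.

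For $\ell\ge1/L$ we have $\epsilon(\ell)^2=\log(e/\ell)/(k\ell)$. These scales contribute $O(\sqrt{L\log L/k})=O(\rho)$ in total. For $\ell<1/L$,
$$\epsilon(\ell)^2=\frac Lk\,(L\ell)^{3\gamma/2-1}\log(e/\ell).$$
If $\gamma>2/3$, these scales also contribute $O(\sqrt{L\log L/k})$.

If $\gamma\le2/3$, use $\log(e/\ell)\lesssim\log k$ and $L\lambda=(L\ell_*)^{1+\gamma/2}$ to get
$$\epsilon(\ell)^2\lesssim\rho^2\,(\ell_*/\ell)^{1-3\gamma/2}.$$
The resulting series is geometric when $\gamma<2/3$. When $\gamma=2/3$ it has $O(\log k)$ terms, each $O(\rho)$. ∎
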